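# A Square-Root Threshold for First Crossings with Two Vehicle Types on One Track

Claude

*Autonomous unpublished manuscript*

**Abstract**

The VEHICLE POSITIONING PROBLEM (VPP) asks how to park $n$ vehicles on FIFO tracks so that they can leave in a prescribed order of types. Borndörfer and Cardonha proposed to minimize first crossings, using a set partitioning model and a relaxation of it that is solvable in polynomial time. We study the limits of this approach for one period and vehicles of unit size. For two vehicle types on one track we find the exact exponent: the relaxation can be rounded to an $O(\sqrt n\log^3 n)$-approximation, its gap can be $\Omega(\sqrt n/\log^{5/2}n)$, and approximation within $n^{1/2-\varepsilon}$ is $\mathcal{NP}$-hard. The hardness extends to every fixed number $m$ of tracks with $m+1$ types. For fixed $m\ge2$ and $m+1$ types, the LP bound of the full set partitioning model can be zero although every solution has $\Omega(n)$ first crossings.

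## 1 Introduction

The VEHICLE POSITIONING PROBLEM (VPP) arises when a fleet returns to its depot for the night. Each vehicle joins one of several tracks, which operate as queues, and each trip of the next morning requests a vehicle of a certain type. A *first crossing* occurs when a vehicle has to leave earlier than the one parked directly in front of it. We ask how well the number of first crossings can be bounded and minimized when there are few vehicle types.

The problem goes back to Winter [13] and Winter and Zimmermann [14]; Winter proved that it is $\mathcal{NP}$-hard. Kroon, Lentink, and Schrijver [10] gave an integer programming model for train units, and Haahr, Lusby, and Wagenaar [7] compared several solution methods. Borndörfer and Cardonha [4] introduced a set partitioning model $\mathbf X$, whose columns describe whole tracks, and a relaxation $\mathbf X''$, in which a column may repeat a departure. They showed that the LP relaxation of $\mathbf X''$ can be solved in polynomial time for first crossings, and they obtained positive lower bounds. They also observed gaps in their computations, but gave no worst-case analysis. Boysen and Emde [5] and Karrenbauer et al. [9] study related objectives for items whose target order is fixed.

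The closest earlier result comes from card shuffling. On one track, minimizing first crossings is the problem MIN CUTS of Conger and Viswanath [6]: cut a deck into the fewest packets that can be riffled into a given deck. They proved that it is $\mathcal{NP}$-complete for four kinds of cards. If the packets are prescribed, one obtains the shuffle product problem, which is $\mathcal{NP}$-complete by Warmuth and Haussler [12]; see [2, 3] for its parameterized complexity. These results concern exact solutions. We know of no earlier non-trivial approximation guarantee or inapproximability bound for first crossings with a bounded number of types.

We show in this paper that the behavior of the problem changes as soon as there is one more type than there are tracks. With $t\le m$ types on $m$ tracks, $t-1$ first crossings always suffice. For every fixed $m$ and $t=m+1$, approximation within $n^{1/2-\varepsilon}$ is $\mathcal{NP}$-hard (Theorem 2). For two types on one track, model $\mathbf X''$ has a gap of nearly $\sqrt n$ (Theorem 3), and a rounding algorithm matches both lower bounds (Theorem 5). In this case, the relaxation of [4] therefore attains the best possible exponent unless $\mathcal P=\mathcal{NP}$. From two tracks on, already the stronger model $\mathbf X$ has a linear additive gap with $m+1$ types (Theorem 4).

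Our rounding borrows three known ideas: the repeated use of basic solutions, as in Karmarkar and Karp [8], the balancing argument of Beck and Fiala [1], and random delays on a hierarchy of time scales, as in the packet routing schedules of Leighton, Maggs, and Rao [11].

## 2 The Vehicle Positioning Problem

An instance consists of $m$ tracks of size $\beta$ and two words $A$ and $D$ of length $n\le m\beta$ over an alphabet of $t$ types. The word $A$ lists the arrivals and $D$ the departures. They are *anagrams*, i.e., every letter occurs equally often in both. All arrivals precede all departures.

A *solution* consists of a type-preserving bijection $\pi$ from the positions of $A$ to those of $D$, and a partition of the arrivals into $m$ tracks with at most $\beta$ vehicles each. A *first crossing* is a pair of arrivals $a<a'$ that are adjacent on their track and satisfy $\pi(a)>\pi(a')$. Denote by $\mathrm{OPT}$ the minimum number of first crossings, and by $\mathrm{OPT}^\circ\le \mathrm{OPT}$ the minimum when the size limit is dropped.

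We write $|U|$ for the length of a word $U$ and $|U|_c$ for its number of letters $c$. A *factor* is a contiguous subword. A *shuffle* of several words is an interleaving that keeps the order within each of them. Let $p(A,D)$ be the least number of factors into which $A$ can be cut so that $D$ is a shuffle of them. On one track, the first crossings are the *descents* $\pi(a)>\pi(a+1)$, and hence $\mathrm{OPT}=p(A,D)-1$. Logarithms are binary, and $n\ge2$.

**Proposition 1.** *If $t\le m$, then $\mathrm{OPT}\le t-1$.*

*Proof.* Put each type on its own track and match its vehicles in order. While some track holds more than $\beta$ vehicles, another one holds fewer. Exchange the vehicles of these two tracks that arrive after some time. Moving this time by one arrival changes the loads by at most one, so we can make one load exactly $\beta$.

An exchange adds at most one first crossing. Otherwise, two non-crossing adjacent pairs $(a,a')$, $(b,b')$ would turn into crossing pairs $(a,b')$, $(b,a')$, giving $\pi(a)<\pi(a')<\pi(b)<\pi(b')<\pi(a)$.

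Consider the number of non-empty tracks with load different from $\beta$, which is initially at most $t$. An exchange with an empty track adds no first crossing and does not increase this number. Every other exchange needs two such tracks and decreases it. □

Our hardness proof starts from the following result.

**Theorem 1.** *(Warmuth and Haussler [12]) Given words $u_1,\dots,u_k$ and $w$, it is $\mathcal{NP}$-complete to decide whether $w$ is a shuffle of $u_1,\dots,u_k$.*

We may assume that the $u_j$ are non-empty and that $w$ is an anagram of $u_1\cdots u_k$. We make $N=2^h$ copies of such an instance and give them addresses. Take $2h$ new letters $(l,b)$, where $1\le l\le h$ and $b\in\{0,1\}$. For $i\in\{0,1\}^h$, let $L_i=(1,i_1)\cdots(h,i_h)$ and let $R_i$ be its reverse. With $i$ running in lexicographic order, put
$$A_h=\prod_{j=1}^k\prod_i L_iu_jR_i,\qquad D_h=\prod_i L_i^k\,w\,R_i^k .$$
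These words are anagrams of length $N(|w|+2hk)$.

**Lemma 1.** *If $w$ is a shuffle of $u_1,\dots,u_k$, then $p(A_h,D_h)\le k$. Otherwise, $p(A_h,D_h)>N$.*

*Proof.* In the first case, $D_h$ is a shuffle of the $k$ words $\prod_iL_iu_jR_i$.

Suppose that $\pi$ has fewer than $N$ descents. Then there is an address $i$ such that $\pi$ is increasing on each of the $k$ factors $L_iu_jR_i$. Fix one of them. We claim that its part from the first to the second occurrence of $(l,i_l)$ is sent to blocks of $D_h$ whose address begins with $i_1\cdots i_l$. By induction on $l$, both occurrences go to blocks whose address begins with $i_1\cdots i_{l-1}$ and which contain the letter $(l,i_l)$. These blocks are consecutive, so the claim follows.

For $l=h$, we see that every $u_j$ is embedded in the copy of $w$ with address $i$. The embeddings are disjoint, so $w$ is a shuffle of the $u_j$. □

The next step encodes a letter by the density of ones in a long binary block. It roughly squares the length, which is the source of the exponent $1/2$.

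**Lemma 2.** *Let $A,D$ be anagrams of length $\nu$ over $\{1,\dots,T\}$. Obtain binary words $\hat A,\hat D$ of length $T^3\nu^2$ by replacing each letter $c$ by the block $(1^c0^{T-c})^{T^2\nu}$. Then*
$$p(\hat A,\hat D)\le p(A,D)\le 3\,p(\hat A,\hat D).$$

*Proof.* The first inequality follows by moving whole blocks. For the second, let $p=p(\hat A,\hat D)$, let $\pi$ have $p-1$ descents, and let $b=T^3\nu$ be the block length. For a position $a$ of either binary word, denote its bit by $z(a)$ and the letter encoded by its block by $c(a)$.

Since $A$ and $D$ are anagrams, $\sum_a c(a)^2=\sum_a c(\pi(a))^2$. Since $\pi$ preserves bits and $Tz$ has mean $c$ on each block of $\hat D$, this sum also equals $\sum_a c(\pi(a))\,Tz(a)$. Therefore
$$\sum_a\bigl(c(a)-c(\pi(a))\bigr)^2=2\sum_a c(\pi(a))\,\bigl(Tz(a)-c(a)\bigr).$$
The positions of $\hat A$ split into at most $p\nu$ intervals on which $c(\pi(a))$ is constant. All prefix sums of $Tz(a)-c(a)$ lie in $[0,T^2/4]$. The right-hand side is thus at most $2\cdot p\nu\cdot T\cdot T^2/4=pb/2$. Hence at most $pb/2$ positions are sent to a block that encodes a different letter.

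For blocks $i$ of $\hat A$ and $j$ of $\hat D$ that encode the same letter, let $x_{ij}$ be the fraction of block $i$ that is sent to block $j$. This is a fractional bipartite matching of value at least $\nu-p/2$. Its support contains a matching of at least this size. Extend the matching to a type-preserving bijection from $A$ to $D$.

If this bijection has a descent at $i,i+1$, then one of these two blocks was unmatched, or $\pi$ has a descent within their union. There are at most $p+2(p-1)$ such $i$. □

Finally, we add tracks. Let $I$ be an instance with $n=m\beta$. The instance $I^+$ has $m+1$ tracks of size $\beta$ and one new type. Its arrivals form $\beta$ *rounds*, each consisting of the next $m$ arrivals of $I$ and one new vehicle. Its departures are those of $I$, followed by $\beta$ departures of the new type.

**Lemma 3.** *$\mathrm{OPT}(I^+)\le \mathrm{OPT}(I)$ and $\mathrm{OPT}^\circ(I)\le 5m\,(\mathrm{OPT}^\circ(I^+)+m+1)$.*

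*Proof.* For the first inequality, park the new vehicles on the new track.

For the second, take a solution of $I^+$ with $K$ first crossings and put $r=K+m+1$. Its tracks split into at most $r$ runs on which $\pi$ increases. In each run, old vehicles precede new ones. Mark the first vehicle and the first new vehicle of every run. Call a maximal sequence of rounds without marks a *stretch*. There are at most $2r$ marked rounds and $2r+1$ stretches.

During a stretch, no track receives both old and new vehicles, so the old ones use at most $m$ tracks. Renumber these tracks within $\{1,\dots,m\}$, separately for each stretch. Park the old vehicles of marked rounds arbitrarily, and keep $\pi$.

At most $K$ first crossings of the resulting solution lie within a stretch. For any other one, the second vehicle belongs to a marked round or is the first on its track in its stretch. The total is at most $K+2rm+(2r+1)m\le5mr$. □

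**Theorem 2.** *Fix $m\ge1$ and $0<\varepsilon<1/4$. For instances with $m$ tracks, $m+1$ types, and $n=m\beta$, it is $\mathcal{NP}$-hard to distinguish $\mathrm{OPT}\le n^{\varepsilon}$ from $\mathrm{OPT}\ge n^{1/2-\varepsilon}$.*

*Proof.* Take an instance of Theorem 1 with $\sigma=|w|$ sufficiently large. Let $N=2^h$ be the least power of two with $N\ge\sigma^{2/\varepsilon}$. Apply Lemma 1, then Lemma 2, and then $m-1$ times Lemma 3. The result has $m$ tracks, $m+1$ types, and
$$N^2\le n=O\bigl(N^2(\sigma h)^5\bigr).$$
If $w$ is a shuffle of the $u_j$, then $\mathrm{OPT}\le k\le\sigma\le n^\varepsilon$. Otherwise $\mathrm{OPT}=\Omega(N)$, whereas $n^{1/2-\varepsilon}=O(N^{1-2\varepsilon}(\sigma h)^{5/2})=o(N)$, because $N^{2\varepsilon}\ge\sigma^4$ and $h=O(\log\sigma)$. □

## 3 Integer Programming Models

A *configuration* $q$ is a sequence of at most $\beta$ pairs $(a_j,d_j)$, each consisting of an arrival and a departure of the same type, with increasing arrivals and distinct departures. Its cost $c_q$ is the number of $j$ with $d_j>d_{j+1}$. For identical tracks, the LP relaxation of the set partitioning model of [4] is
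$$
\begin{array}{llll}
(\mathbf X)&\min&\sum_q c_qx_q\\
\text{(i)}&&\sum_{q\ni a}x_q=1&\text{for all arrivals }a\\
\text{(ii)}&&\sum_{q\ni d}x_q=1&\text{for all departures }d\\
\text{(iii)}&&\sum_q x_q\le m,\quad x\ge0 .
\end{array}
$$
In model $\mathbf X''$, a departure may recur in a configuration, and (ii) is relaxed to "$\ge1$". As in the pricing recursion of [4], departures are counted with multiplicity and do not recur in adjacent pairs. The optimal LP values satisfy $V(\mathbf X'')\le V(\mathbf X)\le \mathrm{OPT}$. An optimal LP solution of $\mathbf X''$ can be computed in polynomial time [4, Section 4.1].

On one track, (i) and (iii) force every configuration of positive weight to contain all arrivals. Thus $V(\mathbf X)=\mathrm{OPT}$. An LP solution of $\mathbf X''$ is then a random type-preserving map from arrivals to departures that hits each departure exactly once in expectation. The next theorem measures what is lost by allowing repetitions.

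**Theorem 3.** *There are arbitrarily large instances with one track and two types such that $V(\mathbf X'')\le2$ and $V(\mathbf X)=\mathrm{OPT}=\Omega(\sqrt n/\log^{5/2}n)$.*

*Proof.* Let
$$u_1=1245,\quad u_2=2356,\quad u_3=1346,\quad w=123456\,123456 .$$
Suppose that $w$ is a shuffle of the $u_j$. Any two of these words share a pair of letters $c,c+3$. If one took $c$ from the left half of $w$ and $c+3$ from the right half, the other would receive them in the wrong order. So each word takes $c$ and $c+3$ from the same half. Each word has the form $c,c',c+3,c'+3$ and therefore lies in a single half. Then two words lie in the same half and share a letter, a contradiction.

By Lemmas 1 and 2, the binary instance $(\hat A_h,\hat D_h)$ has $n=O(N^2h^5)$ and $\mathrm{OPT}\ge N/3-1$.

We now define two maps from $A_h$ to $D_h$. Both send the address letters of $L_iu_jR_i$ to the $j$-th copies of $L_i$ and $R_i$ in block $i$. The first sends every $u_j$ into the left half of $w$ in that block, and the second into the right half. Each map has two descents. With weights $1/2$, they cover every departure once. Applying them to whole binary blocks gives $V(\mathbf X'')\le2$. □

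With two tracks, even model $\mathbf X$ can miss a linear number of first crossings. The half-integral solution below follows the pattern of the standard gap example for the $k$-median problem.

**Theorem 4.** *For every fixed $m\ge2$, there are arbitrarily large instances with $m$ tracks, $m+1$ types, and $n=m\beta$ such that $V(\mathbf X)=0$ and $\mathrm{OPT}=\Omega(n)$.*

*Proof.* Passing from $I$ to $I^+$ preserves $V(\mathbf X)=0$, since the new vehicles form one configuration of cost zero. By Lemma 3, it suffices to treat $m=2$ and to bound $\mathrm{OPT}^\circ$.

For even $\ell$, define blocks $B_c=c^\ell$ for $c=1,2,3$, and $W=(123)^\ell$, $S=1^{\ell/2}2^{\ell/2}$, $Z=3^{\ell/2}(123)^{\ell/2}$. Let
$$A=S\,(B_1B_2)\,W^{19}\,(B_3W)\,Z,\qquad D=(SS)\,\bigl((B_1B_2)(B_3W)\bigr)^{10}\,(ZZ).$$
These are anagrams of length $n=66\ell$, and we put $\beta=33\ell$. The word $A$ consists of 23 *slots* $0,\dots,22$, namely $S$, $B_1B_2$, nineteen copies of $W$, $B_3W$, and $Z$. The word $D$ consists of 22 *pairs* of blocks $0,\dots,21$.

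The blocks of pairs $j-1$ and $j$, as far as they exist, can be embedded into slot $j$ so that each arrival is used exactly twice:

- Slots $0$ and $22$ are used in full by both blocks.
- Slot $1$ is covered once by $B_1,B_2$ and once by two disjoint copies of $S$. Slot $21$ is covered in the same way by $B_3,W$ and two copies of $Z$.
- Every other slot is covered once by $B_1,B_2,B_3$ and once by $W$.

Select the left blocks of pairs $0,\dots,10$ and the right blocks of pairs $11,\dots,21$. This selection and its complement both have $33\ell$ departures. Each yields two configurations of cost zero: one serves its block of pair $j$ from slot $j$ for all $j$, the other from slot $j+1$. Giving these four configurations weight $1/2$ shows $V(\mathbf X)=0$.

Now consider a solution with $K$ first crossings. Mark a vehicle if it is the first on its track or goes to a different block of $D$ than its predecessor. There are 44 blocks and at most $K+2$ increasing runs, hence at most $44(K+2)$ marks.

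The factor $W^{19}$ consists of $19\ell$ triples $123$. Two vehicles of each triple share a track. If the triple has no mark, they go to the same block, which cannot be a block $B_c$. An unmarked triple thus sends at most one vehicle to the blocks $B_c$. These blocks require $30\ell$ vehicles, and only $9\ell$ arrivals lie outside $W^{19}$. Consequently
$$30\ell\le 9\ell+19\ell+2\cdot44\,(K+2),$$
that is, $K\ge \ell/44-2$. □

By Proposition 1, the number of types in Theorems 2, 3, and 4 cannot be reduced.

## 4 Rounding

We now round an LP solution of $\mathbf X''$ for two types on one track. Two properties of $p$ follow directly from its definition.

* **(P1)** If $A'$ arises by cutting $A$ into $r$ factors and permuting them, then $p(A,D)\le r+p(A',D)$.
* **(P2)** If $D$ is a shuffle of $D'$ and $D''$, and $A',A''$ are anagrams of $D',D''$, then $p(A'A'',D)\le p(A',D')+p(A'',D'')$.

The *discrepancy* of a non-empty binary word $U$ is
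$$\operatorname{disc}(U)=\max_Y\Bigl||Y|_1-\frac{|U|_1}{|U|}|Y|\Bigr|=\max_Y\frac{\bigl||Y|_1|U|_0-|Y|_0|U|_1\bigr|}{|U|},$$
where $Y$ ranges over the prefixes of $U$. We first treat words of small discrepancy and then reduce the general case to them. All constructions in this section take polynomial time.

### 4.1 Sequences of small discrepancy

We need a multiple-choice form of the theorem of Beck and Fiala [1].

**Lemma 4.** *Let $Z_v$ be finitely many random vectors with finite supports, mean zero, and $\|Z_v\|_1\le b$. One can choose a value $z_v$ of each $Z_v$ such that $\|\sum_vz_v\|_\infty\le2b$.*

*Proof.* Start with weights $x_{vz}=\Pr[Z_v=z]$. Let $F$ be the set of pairs $(v,z)$ with $0<x_{vz}<1$, and suppose that $F\ne\emptyset$. At most $|F|/2$ indices $v$ occur in $F$. Call a coordinate $i$ *heavy* if $\sum_{(v,z)\in F}|z_i|>2b$. Fewer than $|F|/2$ coordinates are heavy.

Hence some non-zero change of the weights in $F$ preserves all sums $\sum_zx_{vz}$ and all heavy coordinates of $\sum x_{vz}z$. Move in this direction until another weight becomes integral, and repeat. A coordinate stays zero while it is heavy and changes by at most $2b$ afterwards. □

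**Lemma 5.** *Let $A,D$ be binary anagrams of length at most $n$ and discrepancy at most $\Delta$, where $\Delta\ge1$. Then $p(A,D)=O(\Delta\log^4n)$.*

*Proof.* We cut $A$ into $K=\lceil C\Delta\log^4n\rceil$ segments, for a large constant $C$, and read them simultaneously at varying speeds. The speeds will be chosen so that the fluctuations of the segments cancel. No implied constant below depends on $C$.

By symmetry, let $r=|A|_1\le|A|_0$. If $r<K$, then $A$ consists of at most $2K$ constant factors, and $p(A,D)\le2K$. So let $r\ge K$. Give each one *mass* $1$ and each zero mass $r/|A|_0$. Then
$$\text{the masses of the two types differ by at most }2\Delta\text{ in every prefix of }A\text{ or }D.\tag{1}$$

*Layout.* Let $\Lambda=6r+6$ and $\rho=r/\Lambda\ge1/12$. Place the $j$-th one of $A$ at the point $6j-3$, and each zero that is preceded by exactly $j$ ones at the point $6j$. Adjacent letters of different types have distance $3$.

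For $0\le u\le\Lambda$, let $H(u)\in\mathbb R^2$ have as its coordinate $c$ the mass of type $c$ in $[0,u)$ minus $\rho u$. Then $H(0)=H(\Lambda)=0$. The coordinate of the ones is $O(1)$, so $H=O(\Delta)$ by (1).

Divide $[0,\Lambda)$ into $K$ segments of length $L=\Lambda/K\ge6$. Move segment $i$ to $[0,L)$ and repeat it periodically. Put $H_i(u)=H((i-1)L+u)$ on $[0,L]$, and extend this function by
$$H_i(u+L)=H_i(u)+e_i,\qquad e_i=H(iL)-H((i-1)L).$$
Note that $\sum_ie_i=0$ and that $H_i=O(\Delta)$ on $[-L,3L]$.

*Schedules.* Let $J=\lceil\log L\rceil=O(\log n)$. The multiples of $L/2^J$ in $[0,L]$ are the *grid times*; their spacing lies in $(1/2,1]$. For $1\le j\le J$ and $0\le l<2^j$, let $\varphi_{jl}$ be the $L$-periodic hat function that is $1$ at $lL/2^j$, vanishes at the other multiples of $L/2^j$ in $[0,L)$, and is linear between consecutive multiples. At time $\tau\in[0,L]$, segment $i$ is read at the point
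$$y_i(\tau)=\tau+\xi_i+\sum_{j,l}\xi_{ijl}\,\varphi_{jl}(\tau),\qquad 0\le\xi_i\le L,\quad|\xi_{ijl}|\le\delta_j:=\frac{L}{2^{j+2}J}.$$
We say that $\xi_i$ has level $0$ and that $\xi_{ijl}$ has level $j$. Each level $j\ge1$ changes the slope by at most $1/(2J)$. Hence $y_i$ has slope in $[1/2,3/2]$. It has values in $[-L,3L]$ and satisfies $y_i(L)=y_i(0)+L$.

Every letter $a$ is thus read at exactly one time $\tau_a\in[0,L)$. With $G(\tau)=\sum_iH_i(y_i(\tau))$, the mass of type $c$ that is read before time $\tau$ equals
$$F_c(\tau)=\rho\sum_i\bigl(y_i(\tau)-y_i(0)\bigr)+G_c(\tau)-G_c(0).\tag{2}$$
We claim that the variables can be chosen such that
$$\|G(\tau)-G(0)\|_\infty\le B=O(\Delta J^4)\quad\text{at all grid times.}\tag{3}$$

*Choosing the variables.* Let all variables be independent and uniform in their ranges. The function $H_i(u)-e_iu/L$ is periodic, $y_i(\tau)$ is uniform modulo $L$, and $\mathbb E\,y_i(\tau)=\tau+L/2$. As $\sum_ie_i=0$, the expectation $\mathbb E\,G(\tau)$ does not depend on $\tau$.

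We fix the variables in $2J+1$ steps: first level $0$, and then, for $j=1,\dots,J$, the variables of level $j$ with even $l$, followed by those with odd $l$. For given $i$ and $\tau$, at most one variable of a step affects $y_i(\tau)$.

A step therefore changes the conditional expectation of $G(\tau)$ by a sum $\sum_vf_v(\tau)$ over its variables. Here, for a variable $v$ of segment $i$, the term $f_v(\tau)$ is the change in the conditional expectation of $H_i(y_i(\tau))$ caused by fixing $v$ alone. As a function of the value of $v$, it has mean zero.

We show that $f_v$ always has total variation $O(\Delta J)$ along the grid. If $v$ has level $J$, then $f_v=O(\Delta)$ and $f_v$ vanishes at all but two grid times.

Let $v$ have level $j<J$. The interval $[0,L]$ is covered by intervals on which some $\varphi_{j+1,l}$ is at least $1/2$. On such an interval, condition on all variables except $\xi_{i,j+1,l}$. Then $y_i(\tau)$ is uniform on an interval of length at least $\delta_{j+1}$ whose endpoints move with speed at most $3/2$. The average of $H_i=O(\Delta)$ over this interval is Lipschitz in $\tau$ with constant $O(\Delta/\delta_{j+1})$. Averaging over the other free variables preserves this bound, both before and after $v$ is fixed. Since $f_v$ is supported on at most two intervals of total length at most $2L/2^j$, its variation is $O(\Delta L/(2^j\delta_{j+1}))=O(\Delta J)$.

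Let $Z_v$ list the increments of both coordinates of $f_v$ over all dyadic subintervals of $[0,L]$ of lengths $L,L/2,\dots,L/2^J$. It has mean zero and $\|Z_v\|_1=O(\Delta J^2)$. By Carathéodory's theorem, we may restrict it to finitely many values. Lemma 4 fixes the variables of the step so that the conditional expectation of each dyadic increment of $G$ changes by $O(\Delta J^2)$. There are $2J+1$ steps, and $G(\tau)-G(0)$ is a sum of at most $J$ dyadic increments. This proves (3).

To obtain polynomial time, restrict each variable from the outset to the midpoints of $n^3$ equal parts of its range. The quantity $H_i(y_i(\tau))$ depends on $O(J)$ variables and has variation $O(n)$ in each. Its conditional expectations therefore change by $O(J/n^2)$. There are $O(n)$ segments and $O(n)$ grid times, so all the estimates persist. At grid times, $y_i(\tau)$ is now a multiple of $L/(2^{J+2}Jn^3)$, and its conditional distributions can be computed by convolution.

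*The matching.* Sort the letters of each type by $\tau_a$, breaking ties by position, and match them in this order to the departures of that type. Cut $A$ at the segment borders and at the starting points $y_i(0)$ modulo $L$. This gives at most $2K$ factors, and $\tau_a$ is non-decreasing on each.

Let $a,a+1$ lie in one factor. If they have the same type, then $\pi(a)<\pi(a+1)$. If they have types $c\ne c'$, then $\tau_{a+1}-\tau_a\ge2$. So there are grid times with $\tau_a<\tau<\tau'\le\tau_{a+1}$ and $\tau'-\tau>1/2$.

Suppose that $\pi(a+1)<\pi(a)$. The prefix of $D$ that ends at $\pi(a)$ then has mass at most $F_c(\tau)$ of type $c$ and mass at least $F_{c'}(\tau')$ of type $c'$. By (2) and (3),
$$F_{c'}(\tau')-F_c(\tau)\ge K/48-2B>2\Delta$$
if $C$ is large enough. This contradicts (1). Hence $p(A,D)\le2K$. □

### 4.2 Grouping blocks

Lemma 5 is expensive for blocks of large discrepancy. Such a block, however, contains a part that is rich in ones and a part that is rich in zeros. These parts can compensate for differences in density, so that many blocks can share the cost.

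**Lemma 6.** *For $i=1,\dots,N$, let $A_i,D_i$ be binary anagrams of length $s$ with $\operatorname{disc}(D_i)\le\operatorname{disc}(A_i)$, and let $Ns\le n$. Then*
$$p(A_1\cdots A_N,\;D_1\cdots D_N)=O(N+s\log^5n).$$

*Proof.* Put $\Delta_i=1$ if $\operatorname{disc}(A_i)<2$. Otherwise, let $\Delta_i$ be the power of two with $\Delta_i\le\operatorname{disc}(A_i)<2\Delta_i$. Group the indices by the values of $\Delta_i$ and $\lfloor4|A_i|_1/\Delta_i\rfloor$. There are $O(\log n)$ values $\Delta\le s$, with $O(s/\Delta)$ groups each. By (P1) and (P2), it suffices to treat a group of $M$ indices with $O(M+\Delta\log^4n)$ factors. Number its indices $1,\dots,M$ in their original order.

If $\Delta=1$, all blocks of the group have the same number of ones. Both concatenations then have discrepancy below $2$, and Lemma 5 applies.

Let $\Delta\ge2$. Denote by $x$ the density of ones in the group, and put $e(Y)=|Y|_1-x|Y|$. Then $|e(A_i)|=|e(D_i)|\le\Delta/4$. For a factor $Y$ of $A_i$, the value $e(Y)$ differs by at most $\Delta/4$ from $|Y|_1-|Y||A_i|_1/s$. In particular, $|e(Y)|\le5\Delta$.

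Cut $A_i$ where its discrepancy is attained. This gives two non-empty parts $P_i,Q_i$, in some order, with $e(P_i)\ge3\Delta/4$ and $e(Q_i)\le-3\Delta/4$. For $P=P_1\cdots P_M$ and $Q=Q_1\cdots Q_M$, we have
$$E:=e(P)=-e(Q)\in[3M\Delta/4,\;5M\Delta].$$

*Arrivals.* Cut the $P_i$ into a total of at most $2M$ factors of length at most $\lceil|P|/M\rceil\le2|P|/M$. Every prefix $Y$ of such a factor has deviation
$$|Y|_1-\frac{|P|_1}{|P|}|Y|=e(Y)-\frac{E|Y|}{|P|}\in[-15\Delta,15\Delta].$$
The deviations of the whole factors sum to zero. Order the factors by always choosing one whose deviation has a non-positive product with the current sum. All partial sums stay in $[-15\Delta,15\Delta]$, so the resulting word $P'$ has discrepancy at most $30\Delta$. Obtain $Q'$ from $Q$ in the same way.

*Departures.* Put
$$\alpha_i=\frac1M+\frac{e(D_i)}{E}\cdot\frac{|Q|}{Ms},\qquad \alpha_i'=\frac1M-\frac{e(D_i)}{E}\cdot\frac{|P|}{Ms}.$$
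These numbers are positive, because $|e(D_i)|/E\le1/(3M)$, and each of the two families sums to one. They satisfy $\alpha_i|P|+\alpha_i'|Q|=s$ and $\alpha_ie(P)+\alpha_i'e(Q)=e(D_i)$. Hence
$$|D_i|_c=\alpha_i|P|_c+\alpha_i'|Q|_c\qquad(c=0,1).$$
Give each letter $c$ of $D_i$ the weight $\alpha_i|P|_c/|D_i|_c\le1$. Scan the letters $c$ of $D_1\cdots D_M$, and select one whenever the integer part of their accumulated weight increases. The selected letters of both types form an anagram $D^P$ of $P$. The others form an anagram $D^Q$ of $Q$.

We bound $\operatorname{disc}(D^P)$. It is zero unless $P$, and hence every $D_i$, contains both types. Consider a prefix that ends in $D_i$ and contains a fraction $\theta_c$ of the letters $c$ of $D_i$. Its number of selected letters $c$ is within one of $|P|_c(\alpha_1+\dots+\alpha_{i-1}+\alpha_i\theta_c)$. Let $g(a,b)=ab/(a+b)$, which is increasing in both arguments. The corresponding prefix of $D^P$ has absolute deviation at most
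$$g(\alpha_i|P|_0,\alpha_i|P|_1)\,|\theta_1-\theta_0|+1\;\le\; g(|D_i|_0,|D_i|_1)\,|\theta_1-\theta_0|+1\;\le\;\operatorname{disc}(D_i)+1\;\le\;3\Delta.$$
The same argument, with the complementary weights, applies to $D^Q$.

By (P1), (P2), and Lemma 5, the group needs at most $4M+p(P',D^P)+p(Q',D^Q)=O(M+\Delta\log^4n)$ factors. □

### 4.3 Rounding the relaxation

It remains to produce the blocks $A_i$. This is the only place where the LP solution is used. Let $\kappa=V(\mathbf X'')+1\le n$.

**Lemma 7.** *Let $D$ be cut into $r$ factors, called windows. One can cut $A$ into $O(\kappa r+r\log n)$ factors and assign them to the windows so that each window receives exactly its number of zeros and its number of ones.*

*Proof.* We maintain a partition of $A$ into intervals and, for each interval, a probability distribution on labelings of its positions by windows. We require that

1. each window receives the correct number of each type in expectation, and
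2. the expected total number of label changes inside the intervals is at most $\kappa r$.

An optimal LP solution provides this for a single interval, since its random map has $\kappa$ increasing runs in expectation.

Keep the labelings, and minimize the quantity in 2 over the probabilities, subject to the $2r$ equations in 1. In a basic optimal solution, at most $2r$ intervals use more than one labeling. Halve each of them, unless it is a single position, and give the halves the marginal distributions. Both requirements are preserved.

After $\lceil\log n\rceil$ repetitions, there are at most $1+2r\lceil\log n\rceil$ intervals, and only single positions are still random. The demands left by the other intervals are non-negative integers. For each type, they sum to the number of remaining positions, so we can meet them. Cut $A$ at the interval borders and at the label changes. □

**Theorem 5.** *For two vehicle types on one track, a solution with*
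$$O\Bigl(\sqrt{n\,(V(\mathbf X'')+1)}\;\log^3n\Bigr)$$
*first crossings can be computed in polynomial time.*

*Proof.* Let $s=\lceil\sqrt{\kappa n}/\log^2n\rceil$ and $N=\lfloor n/s\rfloor$. Cut $D$ into blocks $D_1,\dots,D_N$ of length $s$ and a remainder of length less than $s$. Split each $D_i$ into two windows at a point where its discrepancy is attained. The remainder is one more window. Apply Lemma 7.

Let $A_i$ consist of the factors assigned to the first window of $D_i$, followed by those assigned to the second. Then $A_i$ is an anagram of $D_i$, and one of its prefixes is an anagram of the first window. Hence $\operatorname{disc}(A_i)\ge\operatorname{disc}(D_i)$, and Lemma 6 applies. Serve the remainder letter by letter. By (P1) and (P2),
$$p(A,D)=O(\kappa N+N\log n+s\log^5n)=O(\sqrt{\kappa n}\,\log^3n).\qquad\square$$

**Corollary 1.** *Consider instances with two vehicle types, one track, and at most $n$ vehicles.*

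1. *The minimum number of first crossings can be approximated in polynomial time within $O(\sqrt n\log^3n)$, but not within $n^{1/2-\varepsilon}$ for any fixed $\varepsilon>0$, unless $\mathcal P=\mathcal{NP}$.*
2. *The largest value of $(\mathrm{OPT}+1)/(V(\mathbf X'')+1)$ is $\Omega(\sqrt n/\log^{5/2}n)$ and $O(\sqrt n\log^3n)$.*

*Proof.* The case $\mathrm{OPT}=0$ means $A=D$ and is trivial. Otherwise $V(\mathbf X'')+1\le2\,\mathrm{OPT}$. Both statements now follow from Theorems 2, 3, and 5. For the lower bound in 2, note that consecutive instance sizes in Theorem 3 differ by a bounded factor. □

## 5 Conclusions

We determined the approximation exponent for first crossings with two vehicle types on one track, or equivalently for MIN CUTS with two kinds of cards. It is $1/2$, and rounding the relaxation $\mathbf X''$ attains it. For every fixed $m\ge2$, one type more than tracks already allows a linear number of first crossings on instances whose set partitioning bound is zero. These are asymptotic worst-case statements, and they do not conflict with the good computational results of [4]. The exact approximation exponent remains open for three types on one track, and for $m+1$ types on $m\ge2$ tracks.

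## References

[1] Beck, J., and Fiala, T., *"Integer-making" theorems*, Discrete Applied Mathematics, 3 (1981), 1–8.

[2] van Bevern, R., Bredereck, R., Bulteau, L., Komusiewicz, C., Talmon, N., and Woeginger, G. J., *Precedence-constrained scheduling problems parameterized by partial order width*, arXiv:1605.00901 (2016).

[3] Bodlaender, H. L., and Mallem, M., *The parameterized complexity of scheduling with precedence delays: shuffle product and directed bandwidth*, arXiv:2605.03727 (2026).

[4] Borndörfer, R., and Cardonha, C., *A set partitioning approach to shunting*, ZIB-Report 09-18 (2010).

[5] Boysen, N., and Emde, S., *The parallel stack loading problem to minimize blockages*, European J. Oper. Res., 249 (2016), 618–627.

[6] Conger, M., and Viswanath, D., *Shuffling cards for blackjack, bridge, and other card games*, arXiv:math/0606031 (2006).

[7] Haahr, J. T., Lusby, R. M., and Wagenaar, J. C., *Optimization methods for the train unit shunting problem*, European J. Oper. Res., 262 (2017), 981–995.

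[8] Karmarkar, N., and Karp, R. M., *An efficient approximation scheme for the one-dimensional bin-packing problem*, Proc. 23rd FOCS (1982), 312–320.

[9] Karrenbauer, A., Mehlhorn, K., Misra, P., et al., *Improving order with queues*, arXiv:2207.02476 (2022).

[10] Kroon, L., Lentink, R., and Schrijver, A., *Shunting of passenger train units: an integrated approach*, ERIM Report ERS-2006-068-LIS (2006).

[11] Leighton, F. T., Maggs, B. M., and Rao, S. B., *Packet routing and job-shop scheduling in O(congestion + dilation) steps*, Combinatorica, 14 (1994), 167–186.

[12] Warmuth, M. K., and Haussler, D., *On the complexity of iterated shuffle*, J. Comput. System Sci., 28 (1984), 345–358.

[13] Winter, T., "Online and Real-Time Dispatching Problems", Ph.D. thesis, TU Braunschweig, 1998.

[14] Winter, T., and Zimmermann, U., *Real-time dispatch of trams in storage yards*, Annals of Operations Research, 96 (2000), 287–315.
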